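\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\vol}{vol}

\title{Empirical Jeffreys priors for mixture estimation:\\ properness and conservativeness in Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Jeffreys prior of a Gaussian mixture has no closed form and, when all parameters are unknown, leads to an improper posterior. Both defects disappear if the Fisher information is replaced by the sample covariance matrix of the scores. The resulting data-dependent prior is explicit, invariant under reparametrization and free of hyperparameters. For mixtures of any regular exponential family, its product with the likelihood is integrable for every sample in the support. For Gaussian mixtures it defines a proper posterior for almost every sample with more observations than parameters.

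The main result concerns Gaussian mixtures in any fixed dimension, with no constraint on the weights, means or covariance matrices. A fixed number $k$ of components is fitted to an i.i.d.\ sample from a Gaussian mixture with $k_0\le k$ components. The posterior then empties the superfluous components at the exact rate $1/n$, and the other components satisfy the Bernstein--von Mises theorem of the model where $k_0$ is known. Over a fixed finite range of orders that extends beyond $k_0$, the marginal likelihood selects $k_0$ consistently if and only if the dimension is at least three. It does so in every dimension once it is multiplied by $n^{-bk}$, for any $b>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Finite mixtures,
\begin{equation}\label{eq:mix}
g_\psi(x)=\sum_{j=1}^k p_j\,f(x|\theta_j),\qquad \sum_{j=1}^kp_j=1,\qquad \psi=(p,\theta_1,\dots,\theta_k),
\end{equation}
are a standard example of a model that resists noninformative Bayesian analysis \citep{MP00,FS06}. The likelihood stays positive when one component moves away from the data, so that independent improper priors give improper posteriors. In the Gaussian case the likelihood is also unbounded. \citet{GR18} asked whether the Jeffreys prior, which ties the components together, can serve as a default. They found that it must be computed by numerical integration and that its posterior is improper when all parameters are unknown. They also singled out a property that a default prior should have, \emph{conservativeness}: when $k$ is too large, the posterior should empty the superfluous components. Their own proposal keeps the Jeffreys prior for the weights only, within a hierarchical prior for the other parameters.

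Two ways of obtaining a proper posterior are well known. The first uses an improper prior for a global location and scale and proper priors for everything else \citep{MR96,RW97,KLR18}. The second forbids the allocations that leave too few observations in a component \citep{DR94,St14}. \citet{Wa00} recast the second device as a data-dependent prior and studied it when $k$ is known. He showed that in some mixtures only data-dependent priors give intervals with second-order correct coverage.

The theory of conservativeness is due to \citet{RM11}. For proper priors with a small enough Dirichlet parameter, they bound the superfluous weights by $n^{-1/2+\epsilon}$. Their second-order identifiability condition fails for Gaussian components with unknown means and variances, because these satisfy the heat equation. In that model, even on a compact parameter set, the rates established for maximum likelihood with $m$ superfluous components are $n^{-1/(4m+4)}$ up to logarithms \citep{HN16,ZZ26}. Repulsive and non-local priors discourage redundant components, at the price of a penalty that has to be calibrated \citep{PRD12,FSR19}.

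We show that a single change to Jeffreys' rule gives a closed form, a proper posterior and conservativeness. The Fisher information is the covariance matrix of the score under the model, and we use its covariance matrix in the sample. For unconstrained Gaussian mixtures of fixed order and dimension, and data from a Gaussian mixture of the same or a smaller order, we find the limit of the resulting posterior. The superfluous weights, multiplied by $n$, become independent Gamma variables. The other parameters are estimated as efficiently as if the true order were known. We know of no earlier prior without hyperparameters for which such a result has been established on the whole parameter space.

The sample covariance of the scores is the empirical information of \citet{Me89}, which is commonly used with the EM algorithm. Priors built from other sample Jacobians appear in \citet{FRMY10} and in generalized fiducial inference \citep{HILL16}. Those constructions differentiate a pivot or a data-generating equation, whereas ours uses only the log-likelihoods of the observations. Our basic inequality is an empirical counterpart of the data augmentation argument in Lemma~3.1 of \citet{GR18}.

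Section~\ref{sec:def} defines the prior and gives its closed form. Section~\ref{sec:proper} establishes properness. Section~\ref{sec:over} states the results on overfitted mixtures and on the choice of $k$, and Section~\ref{sec:concl} concludes. The asymptotic results are proved in the Supplementary Material that follows the references.

\section{Empirical Jeffreys priors for mixture models}\label{sec:def}

Let $\theta_j$ range over an open subset of $\R^{r-1}$, so that a component has $r$ parameters when its weight is counted. The weights are positive. The parameter space $\Psi_k$ has dimension $N-1$, where $N=kr$. Given observations $x_1,\dots,x_n$, we assume that each $f(x_i|\theta)$ is positive and continuously differentiable in $\theta$.

Write $L(\psi)=\prod_ig_\psi(x_i)$ and $s_i(\psi)=\nabla_\psi\log g_\psi(x_i)$, and let $\bar s$ be the average of the $s_i$. The \emph{empirical Jeffreys prior} is
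\begin{equation}\label{eq:prior}
\pi_n(\psi)=\{\det \hat I_n(\psi)\}^{1/2},\qquad
\hat I_n=\frac1n\sum_{i=1}^n(s_i-\bar s)(s_i-\bar s)\tp .
\end{equation}
We set
\[
Z_k(B)=\int_BL(\psi)\pi_n(\psi)\,\dd\psi,\qquad Z_k=Z_k(\Psi_k).
\]
When $0<Z_k<\infty$, the posterior distribution is $Z_k(\cdot)/Z_k$. We call $Z_k$ the marginal likelihood.

The measure $\pi_n(\psi)\dd\psi$ does not depend on the parametrization. It is unchanged by a smooth one-to-one transformation of the observations, since the scores are. At a regular true value it converges to the Jeffreys prior, by the law of large numbers. Far from the data the two priors are very different.

It is convenient to release the constraint on the weights. Put $w_j=tp_j$ with $t>0$, let $a_j$ be any smooth coordinates for $(w_j,\theta_j)$, and let $g_a=tg_\psi$. Denote by $J(a)$ the $n\times N$ Jacobian matrix of $a\mapsto(\log g_a(x_i))_{i\le n}$. For a matrix $M$ put $\vol M=\det(M\tp M)^{1/2}$. By the Cauchy--Binet formula, $\vol J$ is the Euclidean norm of the vector of $N\times N$ minors of $J$. In the coordinates $(\log t,\psi)$ the rows of $J$ are $(1,s_i\tp)$. Therefore, in any coordinates,
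\begin{equation}\label{eq:cone}
n^{-N/2}\vol J(a)\,\dd a=\pi_n(\psi)\,\dd\psi\,\frac{\dd t}{t}.
\end{equation}

For Gaussian components $\varphi(x;\mu_j,\Sigma_j)$ on $\R^d$ we have
\[
r=(d+1)(d+2)/2 .
\]
We then always take for $a_j$ the coefficients of the quadratic polynomial $a_j(x)=\log\{w_j\varphi(x;\mu_j,\Sigma_j)\}$. Let $T(x)\in\R^r$ list the monomials of degree at most two, and let $\tau_{ij}=p_jf(x_i|\theta_j)/g_\psi(x_i)$ be the allocation probabilities. Row $i$ of $J$ is $\tau_i\otimes T(x_i)$. Returning to the usual parameters gives
\[
\pi_n(p,\mu,\Sigma)=\prod_{j=1}^k\frac{2^{-d}}{p_j(\det\Sigma_j)^{d+2}}\;
\det\Big[\frac1n\sum_{i=1}^n\tau_i\tau_i\tp\otimes T(x_i)T(x_i)\tp\Big]^{1/2}.
\]
An evaluation of the prior thus requires the allocation probabilities and one Gram determinant of size $N$.

\section{Properness of the posterior distribution}\label{sec:proper}

\subsection{A data augmentation inequality}

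For $A\subset\{1,\dots,n\}$, let $U_j(A)$ be the $|A|\times r$ matrix with rows $\nabla_{a_j}\log\{w_jf(x_i|\theta_j)\}$, $i\in A$. Note that $\vol U_j(A)=0$ if $|A|<r$. In the Gaussian case $U_j(A)$ is the matrix $T(A)$ with rows $T(x_i)$.

\begin{lemma}\label{lem:aug}
Let $z_1,\dots,z_n$ be independent with $\Prob(z_i=j)=\tau_{ij}$, and let $A_j=\{i:z_i=j\}$. Then
\[
\vol J(a)\le \E\prod_{j=1}^k\vol U_j(A_j).
\]
\end{lemma}

\begin{proof}
Let $J^z$ be the Jacobian matrix of the complete-data terms $\log\{w_{z_i}f(x_i|\theta_{z_i})\}$. Its rows are independent and $\E J^z=J$. A determinant is linear in each row, so every minor of $J$ is the expectation of the same minor of $J^z$. Jensen's inequality for the Euclidean norm gives $\vol J\le\E\vol J^z$. Finally, $(J^z)\tp J^z$ is block diagonal with blocks $U_j(A_j)\tp U_j(A_j)$.
\end{proof}

Take $a_j=(\log w_j,\theta_j)$, for which $\prod_j\dd w_j/w_j=(\dd t/t)\,\dd p/\prod_jp_j$. Write $L_A$ and $\pi_A$ for the likelihood and the prior \eqref{eq:prior} of a single component fitted to the subsample $A$. Multiplying the inequality of the lemma by $L(\psi)$ gives
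\begin{equation}\label{eq:aug}
L(\psi)\pi_n(\psi)\le\sum_{A_1,\dots,A_k}\ \prod_{j=1}^k\Big(\frac{|A_j|}{n}\Big)^{r/2}p_j^{|A_j|-1}L_{A_j}(\theta_j)\pi_{A_j}(\theta_j).
\end{equation}
The sum runs over the ordered partitions of the sample in which every $|A_j|\ge r$. A restriction of the kind that \citet{DR94} impose on the allocations thus comes out of the determinant.

\subsection{Weights and component parameters unknown}

\begin{theorem}\label{th:finite}
In each of the following cases, $Z_k<\infty$ for every $k$ and every sample.
\begin{enumerate}
\item[(a)] The components belong to a minimal regular exponential family, and the sufficient statistic of each observation lies in the closed convex hull of its support.
\item[(b)] The components are $\sigma^{-1}f\{(x-\mu)/\sigma\}$ on $\R$, where $f$ is positive, continuously differentiable, and satisfies $f(y)+|f'(y)|\le Ce^{-c|y|}$ for some $c,C>0$.
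\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:aug} it suffices to show that $\int L_A\pi_A<\infty$ whenever $\pi_A\not\equiv0$.

(a) In the natural parametrization, $\pi_A^2$ is a constant, the determinant of the sample covariance of the sufficient statistic over $A$. If it is positive, the sample mean is interior to the convex hull of the sample values, hence to that of the support. Then $L_A$ is a conjugate density whose mean parameter is interior, and such densities are integrable \citep[Theorem~1]{DY79}.

(b) If $\pi_A\not\equiv0$, then $A$ contains distinct values. Bounding $\vol U_j(A)$ by the sum of the absolute values of the minors gives
\[
L_A\pi_A\le C'\sigma^{-|A|-2}\exp\Big(-c'\sum_{i\in A}|x_i-\mu|/\sigma\Big).
\]
The integral over $\mu$ is at most $C''\sigma^{-|A|-1}e^{-c''/\sigma}$, which is integrable in $\sigma$.
\end{proof}

The theorem covers the Gaussian, log-normal and Gumbel mixtures used by \citet{GR18}, and it allows ties. It remains to see when $Z_k$ is positive. The condition $n\ge kr$ is clearly necessary.

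\begin{theorem}\label{th:gauss}
For Gaussian components on $\R^d$ and $n\ge kr$, we have $0<Z_k<\infty$ for Lebesgue-almost every sample. For $d=1$ this holds if and only if the sample has at least $3k$ distinct values. Whenever the posterior is defined, its density in $(p,\mu,\Sigma)$ is bounded and tends to zero as $\psi$ leaves every compact subset of $\Psi_k$.
\end{theorem}

\begin{proof}
Let $J_S$ be the submatrix formed by a set $S$ of $N$ rows. By Laplace's expansion,
\[
\det J_S\prod_{i\in S}g_a(x_i)=\sum_{S_1,\dots,S_k}\pm\prod_{j=1}^k\det T(S_j)\,\exp\Big\{\sum_{i\in S_j}a_j(x_i)\Big\},
\]
where the sum is over the ordered partitions of $S$ into sets of size $r$. Exponentials of distinct linear forms in $a$ are linearly independent on every open set. The sum is therefore not identically zero if some partition has all $\det T(S_j)\ne0$ and is the only one with its vector of sums $(\sum_{i\in S_j}x_i)_{j\le k}$. For almost every sample this is true of every partition. For $d=1$ and $3k$ distinct values, it is true of the partition into consecutive triples. With fewer distinct values, $J$ has fewer than $N$ distinct rows and $\vol J=0$.

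In a nonzero term of \eqref{eq:aug}, each $A=A_j$ has a positive definite sample covariance matrix $C_A$. The factor $L_A\pi_A$ is proportional to
\[
(\det\Sigma)^{-|A|/2-d-2}\exp\Big[-\frac{|A|}2\big\{\operatorname{tr}(\Sigma^{-1}C_A)+(\mu-\bar x_A)\tp\Sigma^{-1}(\mu-\bar x_A)\big\}\Big].
\]
This function is bounded and tends to zero outside compact sets, and $p_j^{|A_j|-1}\to0$ as $p_j\to0$. The last assertion follows.
\end{proof}

Integrability is not special to mixtures. The next statement applies, for instance, to models for discrete data whose parameter space and probabilities are defined by finitely many algebraic operations, exponentials and logarithms \citep{Wi96}.

\begin{proposition}
Consider any model indexed by an open subset of $\R^D$. Suppose that each function $l_i(\psi)=\log g_\psi(x_i)$ is continuously differentiable, bounded above, and definable in a common o-minimal expansion of the real field. Then $\int L\pi_n<\infty$.
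\end{proposition}

\begin{proof}
For $|S|=D$ put $l_S=(l_i)_{i\in S}$. Since $\hat I_n\le\sum_is_is_i\tp$, we have
\[
L\pi_n\le C\sum_S\exp\Big(\sum_{i\in S}l_i\Big)\,|\det\nabla l_S| .
\]
The fibres of a definable map have a uniformly bounded number of connected components \citep{vdD98}, and regular points are isolated in their fibres. By the area formula, the integral of each term is at most a constant times $\int_{(-\infty,M]^D}e^{y_1+\dots+y_D}\dd y$, where $M$ bounds the $l_i$.
\end{proof}

\section{A conservative default prior for overfitted mixtures}\label{sec:over}

From now on the components are Gaussian on $\R^d$, with arbitrary means and positive definite covariance matrices. The observations are i.i.d.\ from $g_0=g_{\psi_0}$, where $\psi_0\in\Psi_{k_0}$ has distinct components. The values of $d$, $k$ and $\psi_0$ are fixed as $n\to\infty$.

Let $I_0$ be the Fisher information at $\psi_0$ in the model with $k_0$ components. It is nonsingular. Indeed, a relation $\sum_jb_je^{a_j}=0$ with polynomials $b_j$ and nonconstant differences $a_j-a_l$ forces all $b_j=0$, as one sees by going to infinity along a generic line. Put
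\[
\Delta_n=I_0^{-1}n^{-1/2}\sum_{i=1}^ns_i(\psi_0),\qquad L_0=\prod_{i=1}^ng_0(x_i).
\]

Suppose that $m=k-k_0\ge0$. Given $\psi\in\Psi_k$, keep the $k_0$ heaviest components, renormalize their weights, and label them so as to be closest to $\psi_0$. Call the result $\psi^H\in\Psi_{k_0}$. Let $q_1,\dots,q_m$ be the remaining weights, in the order of their labels.

\begin{theorem}\label{th:main}
For every $d\ge1$ and $k\ge k_0$, the total variation distance between the posterior distribution of
\[
\big(\sqrt n(\psi^H-\psi_0),\ nq_1,\dots,nq_m\big)
\]
and the product $\mathcal N(\Delta_n,I_0^{-1})\otimes\mathrm{Gamma}(r,1)^{\otimes m}$ tends to zero in probability.
\end{theorem}

In particular, the posterior probability that exactly $k_0$ weights exceed $n^{-1/2}$ tends to one, and the same is true for any threshold $t_n\to0$ with $nt_n\to\infty$. The density contracts at the Hellinger rate $n^{-1/2}$, with no logarithmic factor. Equal-tailed credible intervals for the coordinates of $\psi^H$ have asymptotically correct coverage, and to first order they have the length they would have if $k_0$ were known.

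The definition \eqref{eq:prior} contains no free constant, so that marginal likelihoods can be compared across values of $k$.

\begin{theorem}\label{th:evid}
Let
\[
\kappa_d=\frac r2-\frac{rd}{r-d}=\frac{r(d-1)(d-2)}{2(d^2+d+2)} .
\]
\begin{enumerate}
\item[(a)] $Z_{k_0}=k_0!\,(2\pi/n)^{(k_0r-1)/2}\,L_0\exp(\Delta_n\tp I_0\Delta_n/2)\,\{1+o_P(1)\}$.
\item[(b)] In probability, $\log(Z_k/Z_{k_0})/\log n$ tends to $-\infty$ if $k<k_0$, and to $-(k-k_0)\kappa_d$ if $k>k_0$.
\item[(c)] If $d\le2$, then $\liminf_n\Prob_0(Z_{k_0+1}>MZ_{k_0})>0$ for every $M$.
\end{enumerate}
Consequently, for a fixed $K>k_0$, the posterior of the order under fixed positive prior weights on $\{1,\dots,K\}$ is consistent if and only if $d\ge3$. Under weights proportional to $n^{-bk}$, with any $b>0$, it is consistent for every $d$.
\end{theorem}

The proofs are given in Appendices~\ref{app:thin}--\ref{app:main}. Informally, the mechanism is as follows.

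By Lemma~\ref{lem:aug}, a component must account for at least $r$ observations. The flattest set of $r$ observations fits in an ellipsoid of volume about $n^{-\beta}$, where $\beta=r/(r-d)$. A component of weight about $1/n$ placed on that set multiplies the likelihood by about $(n^{\beta-1})^r=n^{d\beta}$. Its $r$ parameters cost the usual factor $n^{-r/2}$. This gives the exponent $\kappa_d$.

One must show that no other use of a superfluous component does as well, and in particular that splitting a true component does not. The reason is geometric. The Jeffreys measure is the volume of the model in the Hellinger metric. In any small cell of the parameter space, the part of the model within distance $\varepsilon$ of $g_0$ has volume at most $\varepsilon^{N-1}$ up to logarithms, however singular the parametrization is there. It then suffices to count cells, and very flat components occupy many more cells than the others. The algebraic cancellations caused by the heat equation never have to be examined.

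For compact analytic models, \citet[Chapter~7]{Wat09} obtained a related bound on the Jeffreys measure by resolution of singularities. We need a bound that is uniform over a growing parameter set. We obtain it by polynomial approximation and B\'ezout's theorem, in the manner of \citet{YC04}.

\section{Conclusion}\label{sec:concl}

Jeffreys' rule fails for Gaussian mixtures because it credits a component with information from observations that were never made. When the information is computed from the observations at hand, the same rule gives an explicit prior and a proper posterior. Asymptotically, this posterior identifies the true components of an overfitted model and estimates them efficiently.

The results have limits. The prior depends on the data, so the posteriors for successive sample sizes are not related by Bayes' formula. The asymptotic statements hold for each fixed Gaussian mixture $g_0$. They are not uniform as true components merge, and they do not cover misspecified kernels. The superfluous components become very flat spikes, each on $r$ observations, and should be discarded when the fit is interpreted. We make no claim about second-order matching or about the mixing of sampling algorithms.

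\appendix
\section*{Supplementary Material}

The setting is that of Section~\ref{sec:over}, and $n$ is large. The symbols $\Prob_0,\E_0$ and $\Prob_\psi,\E_\psi$ refer to sampling from $g_0$ and from $g_\psi$. We put
\[
\ell=\log n,\qquad \varepsilon=\ell^2/\sqrt n,\qquad \eta=e^{-\ell^3},\qquad \B=\{x\in\R^d:|x|\le\ell\},
\]
and $h(\psi)=\|\sqrt{g_\psi}-\sqrt{g_0}\|_{L^2(\R^d)}$. The constants $c,C>0$ do not depend on $n$. We write $X\lesssim Y$ for $X\le C\ell^CY$. A quantity is \emph{negligible} if it is $O(n^{-M})$ for every $M$, or $O_P(n^{-M})$ if it is random. Let
\[
\beta=\frac r{r-d},\qquad\beta'=\frac{r+1}{r+1-d},\qquad\text{so that}\quad 1<\beta'<\beta .
\]
Fix any $\delta$ with $0<\delta<(\beta-\beta')/(2k+2)$, and set
\[
u_-=n^{-\beta-2\delta},\qquad u_+=n^{-\beta+2k\delta}\le n^{-\beta'-2\delta}.
\]

\section{Flat subsets of the sample}\label{app:thin}

For a set $S$ of observations with mean $\bar x_S$ and covariance matrix $C_S$ (with divisor $|S|$), put $V(S)=(\det C_S)^{1/2}$. For every $\xi$ and every positive definite $\Gamma$,
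\begin{equation}\label{eq:V}
V(S)\le(\det\Gamma)^{1/2}\max_{i\in S}|\Gamma^{-1/2}(x_i-\xi)|^d .
\end{equation}
Let $T^\circ(S)$ be the matrix $T(S)$ computed from the standardized points $C_S^{-1/2}(x_i-\bar x_S)$. Given a constant $C_0$, call a set $S$ of $r$ observations \emph{$u$-flat} if
\[
\max_{i\in S}|x_i|\le C_0,\qquad u/C_0\le V(S)\le C_0u,\qquad|\det T^\circ(S)|\ge1/C_0 .
\]
Let $G_1$ be the event that all observations lie in $\B$, that $V(S)\ge n^{-\beta-\delta}$ whenever $|S|=r$, and that $V(S)\ge n^{-\beta'-\delta}$ whenever $|S|=r+1$.

\begin{lemma}\label{lem:thin}
We have $\Prob_0(G_1)\to1$. Moreover, $C_0$ can be chosen so that the following statements hold.
\begin{enumerate}
\item[(a)] If $u=n^{-\beta+\delta'}$ with $0<\delta'<\beta$, the sample contains $k$ disjoint $u$-flat sets with probability tending to one.
\item[(b)] If $u=\alpha n^{-\beta}$ with $\alpha>0$ fixed, it contains a $u$-flat set with probability bounded away from zero.
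\end{enumerate}
\end{lemma}

\begin{proof}
For $q>d$ independent standard normal points, $V^2$ is a constant times a product of independent $\chi^2$ variables with $q-1,\dots,q-d$ degrees of freedom \citep[Section~7.5]{An03}. All but the last have a finite moment of order $-(q-d)/2$. Conditioning on them gives $\Prob(V\le u)\le Cu^{q-d}$. Since $g_0$ is bounded by a multiple of a spherical normal density, the same bound holds under $g_0$. A union bound for $q=r$ and $q=r+1$, together with the Gaussian tails of $g_0$, gives $\Prob_0(G_1)\to1$.

Choose $r$ points $y_i=(y_i',y_i'')\in\R^{d-1}\times\R$ in general position with $\det(T(y_i))_{i\le r}\ne0$. After an affine change of coordinates, $y_1''=\dots=y_d''=0$ and any $d$ of the $y_i'$ are affinely independent. Let $y$ range over a small compact neighbourhood of this configuration, keeping $y_1''=\dots=y_d''=0$. For $u\le1$, let $\mathcal C_u$ be the set of tuples
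\[
x_i=\big(y_i',\,b(y_i')+uy_i''\big),\qquad i\le r,
\]
where $b$ is affine and $|b(y_i')|\le1$ for $i\le d$. Such a tuple is the image of $y$ under an affine map of determinant $u$, so it is $u$-flat for a suitable $C_0$. The set $\mathcal C_u$ is bounded, and its Lebesgue measure is proportional to $u^{r-d}$. Any $d$ points of a tuple in $\mathcal C_u$ span a hyperplane that passes within $Cu$ of the other points.

Split the sample into $k$ groups of $r$ blocks, each block of size $\lfloor n/kr\rfloor$. In one group, let $Y$ count the tuples in $\mathcal C_u$ whose $i$th point comes from the $i$th block. Then $\E_0Y\ge cn^ru^{r-d}$. Suppose that two tuples share exactly $j\ge1$ observations. Given that the first lies in $\mathcal C_u$, the hyperplane property shows that the second does with probability at most $Cu^{r-\max(j,d)}$. Hence
\[
\frac{\operatorname{Var}Y}{(\E_0Y)^2}\le C\sum_{j=1}^rn^{-j}u^{-(j-d)_+}.
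\]
Now $\beta(j-d)\le j$ for $j\le r$. The right side therefore tends to zero in case (a), and Chebyshev's inequality applies in each group. It is bounded in case (b), where we use $\Prob_0(Y>0)\ge(\E_0Y)^2/\E_0Y^2$.
\end{proof}

\section{The size of the space of components}\label{app:space}

Let $\cA$ be the set of quadratic polynomials $a$ with $w(a)=\int e^a<\infty$. Only the values of $a$ on $\B$ will matter, so we view each component through a Gaussian window. Define $\omega$, $\xi$ and $\Gamma$, which depend on $a$, by
\[
e^{a(x)-|x|^2/(2\ell^2)}=\omega\,\varphi(x;\xi,\Gamma),
\]
and put $v(a)=(\det\Gamma)^{1/2}$ and $y_a(x)=\Gamma^{-1/2}(x-\xi)$. For $a\in\cA$,
\begin{equation}\label{eq:window}
e^{a}\le2\omega\,\varphi(\cdot;\xi,\Gamma)\ \text{ on }\B,\qquad\Gamma\le\ell^2I,\qquad\omega\,e^{|\xi|^2/(2\ell^2)}\le w(a).
\end{equation}
The last bound is Jensen's inequality.

On polynomials of degree at most two, define the norm $\|b\|_a^2=\int b^2\varphi(\cdot;\xi,\Gamma)$. Let $H_a(x)\in\R^r$ be the orthonormal basis formed by the Hermite polynomials in $y_a(x)$, so that $|H_a|\le C(1+|y_a|^2)$. The associated volume is
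\[
\lambda(\dd a)=\det\Big(\int TT\tp\varphi(\cdot;\xi,\Gamma)\Big)^{1/2}\dd a
=c\,\frac{\dd\omega}{\omega}\,\frac{\dd\xi\,\dd\Gamma}{(\det\Gamma)^{(d+2)/2}} .
\]
This is $\dd\omega/\omega$ times the Jeffreys measure of the normal family. These definitions make sense whenever the windowed function is integrable. The \emph{cell} with centre $a^*$ and radius $\rho$ is $\{a:\|a-a^*\|_{a^*}\le\rho\}$.

\begin{lemma}\label{lem:space}
For $u>0$ let $\cA(u)=\{a\in\cA:w(a)\le e,\ v(a)\ge u\}$. There is $\rho_0>0$ such that, uniformly in $u$, $\omega_0\le e$ and $\rho\le\rho_0$:
\begin{enumerate}
\item[(a)] $\int_{\cA(u)\cap\{\omega\le\omega_0\}}\omega^{r/2}\,\dd\lambda\lesssim\omega_0u^{-d}$;
\item[(b)] the set $\cA(u)\cap\{\omega\ge\eta\}$ has $\lambda$-measure $\lesssim u^{-d}$, and it is covered by $\lesssim u^{-d}\rho^{-r}$ cells of radius $\rho$ centred in it.
\end{enumerate}
\end{lemma}

\begin{proof}
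Write $\Gamma=RR\tp$ with $R$ lower triangular, so that $v=\prod_iR_{ii}$ and $\dd\Gamma=2^d\prod_iR_{ii}^{d-i+1}\dd R$. Then
\[
\frac{\dd\Gamma}{(\det\Gamma)^{(d+2)/2}}=2^d\,v^{-d}\,\frac{\dd v}{v}\ \prod_{i<d}R_{ii}^{d-i-1}\dd R_{ii}\ \prod_{i>j}\dd R_{ij}.
\]
The integral of this measure over $\{\Gamma\le2\ell^2I,\ v\ge u/2\}$ is $\lesssim u^{-d}$. On the part of $\cA(u)$ where $e^{-i}<\omega\le e^{1-i}$, \eqref{eq:window} gives $|\xi|^2\le2\ell^2(i+1)$. That part therefore has measure $\lesssim(i+1)^{d/2}u^{-d}$. Summing over $i$, and using $r/2\ge3/2$, gives (a) and the first claim of (b).

Suppose that $\|a-a^*\|_{a^*}\le\rho_0$, with $\rho_0$ small. Then the norms $\|\cdot\|_a$ and $\|\cdot\|_{a^*}$ agree within a factor $2$, as do the values of $\omega$, $v$ and $\Gamma$ at $a$ and $a^*$. Also $|y_{a^*}(\xi(a))|\le1$. Indeed, in the variable $y_{a^*}$ these are continuity statements at the standard normal density, so $\rho_0$ depends only on $d$. In particular a cell of radius $\rho\le\rho_0$ has measure at least $c\rho^r$.

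Take a maximal family of disjoint cells of radius $\rho/5$ centred in the set in (b). By the comparison of norms, the cells of radius $\rho$ with the same centres cover the set. The disjoint cells lie in
\[
\{\eta/2\le\omega\le2e,\ \ |\xi|\le C\ell^3,\ \ \Gamma\le2\ell^2I,\ \ v\ge u/2\},
\]
which has measure $\lesssim u^{-d}$. This bounds their number.
\end{proof}

\section{Upper bounds on the posterior mass}\label{app:upper}

We work on the shell $\mathcal S=\{a\in\cA^k:1\le\int g_a\le e\}$, and $\psi$ denotes the normalized mixture defined by $a$. For $B\subset\mathcal S$ put
\[
\tilde Z(B)=n^{-N/2}\int_B\frac{L(\psi)}{L_0}\vol J(a)\,\dd a .
\]
By \eqref{eq:cone}, the image of $\tilde Z$ on $\Psi_k$ is $Z_k(\cdot)/L_0$. For every event $G$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\E_0[1_G\tilde Z(B)]=n^{-N/2}\int_B\E_\psi[1_G\vol J(a)]\,\dd a .
\end{equation}
We also use Andr\'eief's identity: for $\phi\in L^2(\nu;\R^q)$,
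\[
\int\det(\phi(x_1),\dots,\phi(x_q))^2\,\dd\nu^{\otimes q}=q!\,\det\int\phi\phi\tp\dd\nu .
\]
Write $v_j=v(a_j)$ and $\omega_j=\omega(a_j)$, and define
\[
\cK_0=\{a\in\mathcal S:\ v_j\ge u_-\text{ and }\omega_j\ge e\eta\text{ for all }j\},\qquad
\cK=\{a\in\cK_0:h(\psi)\le\varepsilon\}.
\]

\begin{lemma}\label{lem:out}
For every $k\ge1$, $\tilde Z(\mathcal S\setminus\cK)$ is negligible.
\end{lemma}

\begin{proof}
Let $G\subset G_1$. Under $\Prob_\psi$, generate the allocations together with the data, and let $F$ be the event that every $|A_j|\ge r$. The Cauchy--Binet formula, Andr\'eief's identity and the bound $p_j\varphi(\cdot;\mu_j,\Sigma_j)\le e^{a_j}$ give
\[
\E_\psi\Big[1_G\prod_j\vol T(A_j)^2\Big]\le n^N\prod_j\det\int_\B TT\tp e^{a_j}.
\]
The product on the left vanishes outside $F$. By Lemma~\ref{lem:aug}, the Cauchy--Schwarz inequality, \eqref{eq:window} and \eqref{eq:fubini},
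\begin{equation}\label{eq:crude}
\E_0[1_G\tilde Z(B)]\le C\int_B\Prob_\psi(G\cap F)^{1/2}\prod_{j=1}^k\omega_j^{r/2}\lambda(\dd a_j).
\end{equation}

\emph{Degenerate components.} Take $G=G_1$. On $G_1\cap F$, \eqref{eq:V} shows that some observation in $\B$ allocated to component $j$ satisfies $|y_{a_j}(x_i)|^d\ge n^{-\beta-\delta}/v_j$. By \eqref{eq:window}, for every $j$,
\[
\Prob_\psi(G_1\cap F)\le\chi(v_j),\qquad\text{where}\quad\chi(v)=\min\Big[1,\ Cn\exp\Big\{-\tfrac14(n^{-\beta-\delta}/v)^{2/d}\Big\}\Big].
\]
We may therefore replace $\Prob_\psi(G_1\cap F)^{1/2}$ in \eqref{eq:crude} by $\prod_j\chi(v_j)^{1/(2k)}$. This yields a product measure, which we consider on $\{w\le e\}^k\supset\mathcal S$.

Apply Lemma~\ref{lem:space}(a) to one factor. The set $\{v\ge u_-\}$ has mass $\lesssim u_-^{-d}$, and $\{v\ge u_-,\ \omega<e\eta\}$ has negligible mass. Splitting $v$ into dyadic ranges, the mass of $\{v<u_-\}$ is
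\[
\lesssim\sum_{i\ge0}(2^{i+1}/u_-)^d\,n\exp\{-(2^in^\delta)^{2/d}/(8k)\},
\]
which is negligible. Hence $\tilde Z(\mathcal S\setminus\cK_0)$ is negligible.

\emph{Mixtures far from $g_0$.} We use tests, as in \citet{Sc65}. Cover $\cK_0$ by $e^{O(\ell^3)}$ products of cells of radius $\eta$, using Lemma~\ref{lem:space}(b). On each product, $g_a$ varies by $O(\eta)$ in $L^1(\B)$, by \eqref{eq:window}. Also divide the range of $t=\int g_a$ into intervals of length $\eta$. Picking a point in each nonempty piece of $\cK_0\setminus\cK$, we obtain $e^{O(\ell^3)}$ parameters $\psi'$ with $h(\psi')>\varepsilon$. Every $a\in\cK_0\setminus\cK$ satisfies $\|g_\psi-g_{\psi'}\|_{L^1(\B)}\le C\eta$ for one of them.

Let $G$ be the event that $G_1$ holds and that $L(\psi')<L_0$ for all these $\psi'$. Both error probabilities of each likelihood ratio test are at most $(\int\sqrt{g_0g_{\psi'}})^n\le e^{-\ell^4/2}$. Thus $\Prob_0(G)\to1$. Since $G\subset\B^n$, we also have $\Prob_\psi(G)\le e^{-\ell^4/2}+Cn\eta$ on $\cK_0\setminus\cK$. By \eqref{eq:crude} and Lemma~\ref{lem:space}(a), $\tilde Z(\cK_0\setminus\cK)$ is negligible.
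\end{proof}

The next lemma is the geometric estimate described in Section~\ref{sec:over}. It uses no identifiability property.

\begin{lemma}\label{lem:vol}
Uniformly in $u_1,\dots,u_k>0$,
\[
\E_0\big[1_{G_1}\tilde Z(\cK\cap\{v_j\ge u_j\text{ for all }j\})\big]\lesssim n^{-(N-1)/2}\prod_{j=1}^ku_j^{-d}.
\]
\end{lemma}

\begin{proof}
Let $\Phi(a)=2\sqrt{g_a}\in L^2(\B)$, and let $\vol\nabla\Phi$ be the square root of the Gram determinant of its partial derivatives. The Cauchy--Binet formula, Andr\'eief's identity and $g_\psi\le g_a$ give
\[
\E_\psi[1_{G_1}(\vol J)^2]\le n^N\det\int_\B\frac{\nabla g_a\nabla g_a\tp}{g_a}=n^N(\vol\nabla\Phi)^2 .
\]
In view of \eqref{eq:fubini} and Lemma~\ref{lem:space}(b), it suffices to prove that
\begin{equation}\label{eq:cell}
\int_{\mathcal P\cap\cK}\vol\nabla\Phi\,\dd a\lesssim\varepsilon^{N-1}
\end{equation}
uniformly over products $\mathcal P$ of cells of radius $\rho=\ell^{-3}$ whose centres satisfy $w(a_j^*)\le e$.

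The integral does not depend on the coordinates. We use $a_j=a_j^*+\rho\,\zeta_j\tp H_{a_j^*}$, so that $\mathcal P$ lies in the cube $\zeta\in[-1,1]^N$. Write $y_j=y_{a_j^*}$ and $H_j=H_{a_j^*}$.

\emph{Truncation.} Put $g^\circ_\zeta=\sum_je^{a_j}1\{|y_j|\le\ell\}$ and $\Phi^\circ=2\sqrt{g^\circ_\zeta}$. For $\zeta$ in the cube, \eqref{eq:window} at $a_j^*$ and the bound $|a_j-a_j^*|\le C\rho(1+|y_j|^2)$ show that
\[
\int_{\B\cap\{|y_j|>\ell\}}(1+|y_j|^2)^2e^{a_j}
\]
is negligible. Hence $\|\Phi-\Phi^\circ\|_{L^2(\B)}$ is negligible.

The same holds for the first derivatives. Indeed, $\nabla_{\zeta_j}\Phi=\rho H_je^{a_j}/\sqrt{g_a}$. Where $|y_j|>\ell$, its squared norm is at most $|H_j|^2e^{a_j}$, while $\nabla_{\zeta_j}\Phi^\circ=0$. Where $|y_j|\le\ell$, we have $\rho|H_j|\le1$ and $e^{a_j}\le g^\circ_\zeta\le g_a$, so that
\[
|\nabla_{\zeta_j}\Phi-\nabla_{\zeta_j}\Phi^\circ|\le g^\circ_\zeta\big\{(g_\zeta^\circ)^{-1/2}-g_a^{-1/2}\big\}\le\sqrt{g_a}-\sqrt{g^\circ_\zeta}.
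\]

\emph{Polynomial approximation.} Let $g^*$ be the value of $g^\circ_\zeta$ at $\zeta=0$. Let $\zeta$ be complex, with all coordinates of modulus at most $4$. Where $|y_j|\le\ell$ we have $|a_j-a_j^*|\le C/\ell$, so that $|g^\circ_\zeta-g^*|\le g^*/2$ pointwise. For each $x$, the function $\zeta\mapsto\Phi^\circ(\zeta)(x)$ is thus holomorphic and bounded by $3\sqrt{g^*(x)}$. By Cauchy's estimates, its Taylor coefficient of multi-index $\nu$ is at most $3\cdot4^{-|\nu|}\sqrt{g^*(x)}$. Moreover $\int g^*\le ke$.

Let $P$ be the Taylor polynomial of degree $q=\lceil\ell^2\rceil$. On the real cube, $P-\Phi$ and its first derivatives are negligible in $L^2(\B)$, and the first derivatives of $P$ are bounded. Hence $\vol\nabla\Phi-\vol\nabla P$ is negligible.

\emph{Counting preimages.} The coefficients of $P$ span a real subspace of $L^2(\B)$ of dimension at most $(q+1)^N$. Choose orthonormal coordinates in it. Then
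\[
\vol\nabla P\le\sum_I|\det\nabla P_I|,
\]
where $P_I:\R^N\to\R^N$ runs over at most $(q+1)^{N^2}$ choices of $N$ coordinates. By B\'ezout's theorem, a point has at most $q^N$ preimages under $P_I$ at which $\det\nabla P_I\ne0$.

On $\mathcal P\cap\cK$, the value $P(\zeta)$ lies within $C\varepsilon$ of the segment $\{2\sqrt{tg_0}:1\le t\le e\}$. The image of this set under $P_I$ therefore has Lebesgue measure at most $C\varepsilon^{N-1}$. By the area formula,
\[
\int_{\mathcal P\cap\cK}\vol\nabla P\,\dd\zeta\le C(q+1)^{N^2}q^N\varepsilon^{N-1},
\]
which proves \eqref{eq:cell}.
\end{proof}

\section{Proof of Theorems \ref{th:main} and \ref{th:evid}}\label{app:main}

For $k\ge k_0$ we use coordinates $(\psi^H,a_1,\dots,a_m)\in\Psi_{k_0}\times\cA^m$ on $\Psi_k$, defined by
\[
g_\psi=\frac{g_{\psi^H}+\sum_{j=1}^me^{a_j}}{1+W},\qquad W=\sum_{j=1}^mw(a_j).
\]
Let $E$ be the product set given by
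\[
|\psi^H-\psi_0|\le\ell\varepsilon,\qquad u_-\le v_j\le u_+,\quad\omega_j\ge\eta,\quad w(a_j)\le\ell\varepsilon^2\qquad(j\le m).
\]
On $E$, the coordinate $\psi^H$ is the heavy part defined in Section~\ref{sec:over}. Relabelling the components produces $k!/m!$ disjoint copies of $E$, whose union we denote by $E^*$. Put
\[
R_n=n^{-(N-1)/2+md\beta}.
\]

\begin{lemma}\label{lem:loc}
If $k<k_0$, then $Z_k/L_0$ is negligible. If $k\ge k_0$, then
\[
Z_k/L_0=O_P(R_nn^{(2md+1)\delta}),\qquad Z_k(\Psi_k\setminus E^*)/L_0=O_P(R_nn^{-3\delta}).
\]
\end{lemma}

\begin{proof}
We first show that, uniformly over $h(\psi)\le\varepsilon$, each true pair $(\mu,\Sigma)$ is within $o(1)$ of a fitted pair. Take any sequence with $h(\psi)\to0$, so that $g_\psi\to g_0$ in $L^1$, and pass to a subsequence along which the weights converge. If $\lim p_j>0$, the densities $\varphi(\cdot;\mu_j,\Sigma_j)\le g_\psi/p_j$ are tight and uniformly integrable. Along a further subsequence they converge to a nondegenerate normal density. The limits represent $g_0$ as a finite Gaussian mixture. Such a representation is unique once equal components are merged \citep{YS68}, and the claim follows.

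If $k<k_0$, then $\cK$ is eventually empty and Lemma~\ref{lem:out} gives the result.

Let $k\ge k_0$. At every point of $\cK$, some $k_0$ components are close to the true ones and so have $v_j\ge c$. The other $m$ have $v_j\ge u_-$. There are finitely many choices of labels, so Lemmas~\ref{lem:out} and~\ref{lem:vol} give the first bound. Consider the part of $\cK$ where one of these $m$ components has $v_j>u_+$. By Lemma~\ref{lem:vol}, its expected mass on $G_1$ is
\[
\lesssim n^{-(N-1)/2}u_-^{-d(m-1)}u_+^{-d}=R_nn^{2d\delta(m-1-k)}\le R_nn^{-4\delta}.
\]

It remains to show that the rest of $\cK$ is mapped into $E^*$. Suppose that $v_j\le u_+$, and let $\mathcal D=\B^c\cup\{|y_{a_j}|\le\ell\}$. The ellipsoid has volume at most $C\ell^du_+=o(1/n)$, so $\int_{\mathcal D}g_0=o(1/n)$. Since $h(\psi)\le\varepsilon$, it follows that $\int_{\mathcal D}g_\psi\le C\varepsilon^2$. Outside $\mathcal D$, component $j$ has negligible mass by \eqref{eq:window}. Hence $p_j\le C\varepsilon^2$.

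Removing these $m$ components gives $\|g_{\psi^H}-g_0\|_1\le C\varepsilon$. The means and covariances in $\psi^H$ converge to the true ones, hence so do the weights, by linear independence. The map $\psi^H\mapsto g_{\psi^H}\in L^1$ has an injective derivative at $\psi_0$, because $I_0$ is nonsingular. Thus $|\psi^H-\psi_0|\le C\varepsilon$. Finally, passing from the shell to the present coordinates leaves $v_j$ unchanged and divides $\omega_j$ by at most $e$.
\end{proof}

We now describe the posterior on $E$. For a set $S$ of $r$ observations, define a measure on $\cA$ by
\[
Q_S(\dd a)=|\det T(S)|\ e^{-nw(a)}\prod_{i\in S}\frac{e^{a(x_i)}}{g_0(x_i)}\ \dd a .
\]
Here $|\det T(S)|\,\dd a$ is Lebesgue measure for the values $(a(x_i))_{i\in S}$. Substitute
\[
a(x)=a^\circ\big(C_S^{-1/2}(x-\bar x_S)\big)-\log\{nV(S)\}.
\]
The standardized points have mean zero and identity covariance, and $a^\circ$ is quadratic. Hence
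\begin{equation}\label{eq:QS}
Q_S(\dd a)=\frac{|\det T^\circ(S)|}{\{nV(S)\}^r\prod_{i\in S}g_0(x_i)}\ \exp\Big\{r\int a^\circ\varphi(\cdot;0,I)-\int e^{a^\circ}\Big\}\,\dd a^\circ .
\end{equation}
In terms of $w^\circ=\int e^{a^\circ}=nw(a)$ and the natural parameter, the last measure is the product of $(w^\circ)^{r-1}e^{-w^\circ}\dd w^\circ$ and an integrable conjugate density. Thus $Q_S$ is finite. Under its normalization, $nw(a)$ is $\mathrm{Gamma}(r,1)$ and is independent of $(\mu,\Sigma)$.

Let $S(a)=\{i:|y_a(x_i)|\le\ell^2\}$, and define a measure on $\cA^m$ by
\[
Q=\sum_{S_1,\dots,S_m}\ \bigotimes_{j=1}^m1\{u_-\le v(a_j)\le u_+,\ S(a_j)=S_j\}\,Q_{S_j}(\dd a_j).
\]
The sum is over ordered families of disjoint sets of size $r$. We write $|Q|$ for the total mass, with $|Q|=1$ if $m=0$. The indicators do not involve $w(a_j)$. Therefore
\begin{equation}\label{eq:gamma}
\text{under }Q/|Q|,\ \text{the variables }nw(a_1),\dots,nw(a_m)\text{ are i.i.d. }\mathrm{Gamma}(r,1).
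\end{equation}
Let $Q_E$ be the restriction of $Q$ to $\{\omega_j\ge\eta,\ w(a_j)\le\ell\varepsilon^2\text{ for all }j\}$.

\begin{lemma}\label{lem:fact}
On the event $G_1$, as measures on $E$,
\[
Z_k(\dd\psi)=\{1+o_P(1)\}\,n^{-mr/2}(\det I_0)^{1/2}L(\psi^H)\,\dd\psi^H\,Q_E(\dd a)+\mathcal R .
\]
The $o_P(1)$ term is uniform on $E$, and the total variation of $\mathcal R/L_0$ is negligible.
\end{lemma}

\begin{proof}
If $v(a)\le u_+$, then $\ell^{2d}v(a)<n^{-\beta'-\delta}$. By \eqref{eq:V} and the definition of $G_1$,
\begin{equation}\label{eq:atmost}
|S(a)|\le r\qquad\text{whenever }v(a)\le u_+ .
\end{equation}
Work on $E$, and write $S_j=S(a_j)$, $S=\bigcup_jS_j$ and $g=g_{\psi^H}+\sum_je^{a_j}$. On $\B$ we have $g_{\psi^H}\ge e^{-C\ell^2}$ and $e^{a_j}\le Cu_-^{-1}e^{-|y_{a_j}|^2/2}$. Hence, uniformly,
\begin{equation}\label{eq:far}
\{1+|H_{a_j}(x_i)|\}\,e^{a_j(x_i)}/g_{\psi^H}(x_i)\quad\text{is negligible for }i\notin S_j .
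\end{equation}

Apply \eqref{eq:cone} with the first $k_0$ components described by $\psi^H$ and the logarithm of their total mass. Rescaling all components leaves $J$ unchanged, and the passage from these coordinates to $(\log t,\psi^H,a_1,\dots,a_m)$ has Jacobian one. Replacing the basis $T$ by $H_{a_j}$ in block $j$ replaces $\dd a_j$ by $\lambda(\dd a_j)$. Thus
\[
\pi_n(\psi)\,\dd\psi=n^{-N/2}\vol M\ \dd\psi^H\prod_{j=1}^m\lambda(\dd a_j),
\]
where row $i$ of $M$ is
\[
\Big(\tau_{i0}\,(1,s_i(\psi^H)\tp),\ \tau_{i1}H_{a_1}(x_i)\tp,\ \dots,\ \tau_{im}H_{a_m}(x_i)\tp\Big),
\]
with $\tau_{i0}=g_{\psi^H}(x_i)/g(x_i)$ and $\tau_{ij}=e^{a_j(x_i)}/g(x_i)$. All entries of $M$ are $\lesssim1$.

Form $M'$ by replacing $\tau_{ij}$ with $0$ for $i\notin S_j$, $j\ge1$, and $\tau_{i0}$ with $1$ for $i\notin S$. By \eqref{eq:far}, $|\vol M-\vol M'|$ has a deterministic negligible bound. Let $\mathcal R$ be the resulting error in $Z_k$. We have $\E_0\{L(\psi)/L_0\}=1$, and $E$ has polynomially bounded measure under $\dd\psi^H\otimes\lambda^{\otimes m}$ by Lemma~\ref{lem:space}(b). So $\mathcal R/L_0$ is negligible.

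The last $mr$ columns of $M'$ vanish outside the rows in $S$. By \eqref{eq:atmost}, $\vol M'=0$ unless the $S_j$ are disjoint and of size $r$. In that case every nonzero maximal minor contains all rows of $S$, and
\[
\vol M'=\vol\big((1,s_i(\psi^H)\tp)_{i\notin S}\big)\ \prod_{j=1}^m\Big\{\big|\det(H_{a_j}(x_i))_{i\in S_j}\big|\prod_{i\in S_j}\tau_{ij}\Big\}.
\]
The first factor is $n^{k_0r/2}(\det I_0)^{1/2}\{1+o_P(1)\}$. This follows from the uniform law of large numbers near $\psi_0$, since only $mr$ rows, each of norm $\lesssim1$, are omitted. Next,
\[
\big|\det(H_{a_j}(x_i))_{i\in S_j}\big|\,\lambda(\dd a_j)=|\det T(S_j)|\,\dd a_j .
\]
Finally, $L(\psi)=(1+W)^{-n}\prod_ig(x_i)$. Uniformly on $E$ we have $nW^2\to0$, and $g_{\psi^H}/g_0\to1$ on $\B$. Together with \eqref{eq:far}, this gives
\[
L(\psi)\prod_j\prod_{i\in S_j}\tau_{ij}=\{1+o(1)\}\,e^{-nW}L(\psi^H)\prod_j\prod_{i\in S_j}\frac{e^{a_j(x_i)}}{g_0(x_i)} .
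\]
Multiplying these expressions proves the lemma.
\end{proof}

\begin{lemma}\label{lem:Q}
Let $n^{-\beta-\delta}\le u\le n^{-\beta+\delta}$. If $G_1$ holds and the sample contains $m$ disjoint $u$-flat sets, then $|Q|\ge c(nu)^{-mr}$, with $c$ independent of $u$. Moreover,
\[
\Prob_0(|Q|\ge n^{md\beta-\delta})\to1\qquad\text{and}\qquad|Q_E|/|Q|\to1\ \text{ in probability}.
\]
\end{lemma}

\begin{proof}
Let $S$ be $u$-flat, and restrict $a^\circ$ in \eqref{eq:QS} to a fixed compact subset of $\cA$ with nonempty interior. This set has $Q_S$-mass at least $c(nu)^{-r}$. On it, the mean $\mu$ and the covariance $\Sigma$ of $e^a$ are bounded, $(\det\Sigma)^{1/2}$ is of exact order $u$, and $|\Sigma^{-1/2}(x_i-\mu)|\le C$ for $i\in S$.

The windowed parameters are $\Gamma=(\Sigma^{-1}+\ell^{-2}I)^{-1}$ and $\xi=\mu-\ell^{-2}\Gamma\mu$. Hence $\Sigma/2\le\Gamma\le\Sigma$ and $|\Gamma^{-1/2}(\xi-\mu)|\to0$. It follows that $u_-\le v(a)\le u_+$ and $S\subset S(a)$. By \eqref{eq:atmost}, $S(a)=S$. This proves the first claim.

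The second claim follows from Lemma~\ref{lem:thin}(a) with $\delta'=\delta/(2kr)$, because $r(\beta-1)=d\beta$.

For the third, \eqref{eq:gamma} shows that the conditions $nw(a_j)\le n\ell\varepsilon^2=\ell^5$ remove a fraction $o(1)$ of $|Q|$. On $G_1$ and on the set $\{S(a)=S,\ v\ge u_-,\ w\le1\}$ we have
\[
Q_S(\dd a)\le e^{C\ell^2}\omega^{r/2}\lambda(\dd a).
\]
Indeed, for $i\in S$ we have $|H_a(x_i)|\lesssim1$, $e^{a(x_i)}\le C\omega/u_-$ and $g_0(x_i)\ge e^{-C\ell^2}$. There are at most $n^{mr}$ families $(S_j)$. By Lemma~\ref{lem:space}(a), the conditions $\omega_j\ge\eta$ remove a further mass of at most $e^{C\ell^2}\eta$, which is negligible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Near $\psi_0$, the derivatives of $\log g_{\psi^H}(x)$ up to order three are bounded by polynomials in $x$. Put $\zeta=\sqrt n(\psi^H-\psi_0)$. Taylor's formula and the central limit theorem for the Hessian give, uniformly on $|\zeta|\le\ell^3$,
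\[
\log\{L(\psi^H)/L_0\}=\zeta\tp I_0\Delta_n-\tfrac12\zeta\tp I_0\zeta+O_P(\ell^9/\sqrt n).
\]
Since $\Delta_n=O_P(1)$, Lemmas~\ref{lem:fact} and~\ref{lem:Q} yield
\begin{equation}\label{eq:ZE}
\frac{Z_k(E^*)}{L_0}=\{1+o_P(1)\}\,\frac{k!}{m!}\Big(\frac{2\pi}n\Big)^{(k_0r-1)/2}e^{\Delta_n\tp I_0\Delta_n/2}\,n^{-mr/2}\,|Q| .
\end{equation}
With probability tending to one, the right side is at least $cR_nn^{-\delta}$. By Lemma~\ref{lem:loc}, $Z_k(E^*)/Z_k\to1$ in probability.

By symmetry it suffices to consider the posterior conditioned on $E$. Lemmas~\ref{lem:fact} and~\ref{lem:Q} and the expansion above show that the law of $(\zeta,a)$ is then within $o_P(1)$, in total variation, of $\mathcal N(\Delta_n,I_0^{-1})\otimes Q/|Q|$. By \eqref{eq:gamma}, the theorem holds with $nw(a_j)$ in place of $nq_j=nw(a_j)/(1+W)$. The map between these two vectors is injective and converges to the identity in $C^1$ on compact sets. It therefore changes the product Gamma law by $o(1)$ in total variation.
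\end{proof}

\begin{proof}[Proof of Theorem \ref{th:evid}]
We have just seen that \eqref{eq:ZE} holds with $Z_k$ in place of $Z_k(E^*)$. The case $m=0$ is (a).

For $k<k_0$, (b) follows from (a) and Lemma~\ref{lem:loc}. For $k>k_0$, Lemma~\ref{lem:loc} and the lower bound above give
\[
R_nn^{-2\delta}\le Z_k/L_0\le R_nn^{(2md+2)\delta}
\]
with probability tending to one. We have $R_n=n^{-(k_0r-1)/2-m\kappa_d}$, and $\delta$ is arbitrarily small. This proves (b).

For (c), take $m=1$. By \eqref{eq:ZE} and (a),
\[
Z_{k_0+1}/Z_{k_0}=\{1+o_P(1)\}\,(k_0+1)\,n^{-r/2}|Q| .
\]
Apply Lemma~\ref{lem:thin}(b) and Lemma~\ref{lem:Q} with $u=\alpha n^{-\beta}$. With probability bounded away from zero, $n^{-r/2}|Q|\ge c\alpha^{-r}n^{-\kappa_d}$, where $c$ does not depend on $\alpha$. For $d\le2$ we have $\kappa_d=0$, and (c) follows by taking $\alpha$ small.

The statements on consistency follow from (b) and (c), since $\kappa_d\ge0$ for all $d$ and $\kappa_d>0$ exactly when $d\ge3$.
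\end{proof}

\end{document}
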